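# A Gap Theorem for the Sensitivity of Solutions of Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perturbation of size $\delta$ in the data of a semidefinite program (SDP) with primal and dual Slater points moves its solutions by order $\delta^\alpha$ in the worst case. We determine which exponents $\alpha$ occur: they are exactly the rational numbers in $(0,\frac23]\cup[\frac34,1]$. Under strict complementarity, where the known bound is $\alpha\ge\frac12$, they are exactly $\frac12$ and the rational numbers in $[\frac34,1]$. For strictly complementary second order cone programs (SOCP), only $\frac12$ and $1$ occur. Two geometric conditions decide on which side of a gap a problem lies. Neither the primal nor the dual solution is assumed to be unique.

## 1 Introduction

Let $\mathbf E$ and $\mathbf F\neq\{0\}$ be Euclidean spaces, and let $\mathcal K\subset\mathbf E$ be a finite product of nonnegative orthants, second order cones, and positive semidefinite cones. We study the program

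$$
\text{minimize }\ \langle C,X\rangle\quad\text{subject to }\ \mathcal AX=b,\quad X\in\mathcal K. \tag{P}
$$

Write $\mathcal X_\star$ for its solution set and $\mathcal S_\star$ for the set of optimal dual slacks $C-\mathcal A^*y$. We assume throughout that (P) is *regular*: $\mathcal A$ is surjective, and the primal and the dual both have Slater points.

A perturbation $\Delta=(\Delta\mathcal A,\Delta b,\Delta C)$, of size $\|\Delta\|=\|\Delta\mathcal A\|+\|\Delta b\|+\|\Delta C\|$, produces a new solution set $\mathcal X_\star'$. We measure the change in two ways.

- **Sensitivity bound.** Ding and Udell [DU20] consider the inequality
$$
\mathbf{dist}^{p'}(\mathcal X_\star,\mathcal X_\star')\le \mathrm{const}\cdot\|\Delta\|\qquad\text{for all small }\Delta, \tag{SSB}
$$
where $\mathbf{dist}$ is the smallest distance between points of the two sets. They prove it with $p'=2$ under strict complementarity.

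- **Sensitivity exponent.** Let
$$
\omega(\delta)=\sup\{\operatorname{dist}(X',\mathcal X_\star): X'\in\mathcal X_\star',\ \|\Delta\|\le\delta\}.
$$
By Lemma 1 below, $\omega(\delta)$ has exact order $\delta^\alpha$ for a rational $\alpha\in(0,1]$, and (SSB) holds precisely when $p'\ge1/\alpha$. We call $\alpha$ the *sensitivity exponent* of (P).

**Why the exponent matters.** The exponent is the fraction of correct digits in the data that is guaranteed to survive in the solution. A strictly complementary SDP has $\alpha=1$ when both solutions are unique [NO99], and $\alpha\ge\frac12$ in general [DU20]. This suggests a question: *which numbers are sensitivity exponents?* SDPs can model every rational power, so one might expect every rational in the permitted range to occur.

**Our contribution.** We show that this expectation is false, and we find the exact sets of exponents:

$$
\begin{array}{ll}
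\text{SDP:}&\mathbb Q\cap\big((0,\tfrac23]\cup[\tfrac34,1]\big),\\[2pt]
\text{strictly complementary SDP:}&\{\tfrac12\}\cup\big(\mathbb Q\cap[\tfrac34,1]\big),\\[2pt]
\text{strictly complementary SOCP:}&\{\tfrac12,1\}.
\end{array}
$$

So (SSB) improves itself. If it holds for some $p'<\frac32$, then it holds for $p'=\frac43$. Under strict complementarity, any $p'<2$ is enough. For a strictly complementary problem with a unique dual solution, $p'=\frac43$ always holds, and a $3\times3$ example shows that this is sharp.

**Paper organization.** Section 2 divides programs into three classes and bounds $\alpha$ on each. Section 3 constructs SDPs with every exponent that these bounds allow. Section 4 treats SOCP, and Section 5 compares the results with earlier work. Routine perturbation facts are proved in Appendix A.

**Notation.** Matrices carry the trace inner product and the Frobenius norm. The space of symmetric $n\times n$ matrices is $\mathbf S^n$, and $e_i$ is a standard basis vector. We write $f\lesssim g$ if $f\le cg$ for a constant $c$ depending only on the unperturbed problem, and $f\asymp g$ if $f\lesssim g\lesssim f$. Estimates involving $\delta$, $\varepsilon$ or $t$ are asserted for all sufficiently small positive values.

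## 2 A trichotomy for the sensitivity exponent

Section 2.1 introduces the two conditions that govern $\alpha$. Section 2.2 analyzes them separately and then combines them in Theorem 1.

### 2.1 Analytical conditions

**A common matrix model.** An invertible linear change of variables does not affect $\alpha$. We may therefore assume that $\mathbf E$ is a subspace of $\mathbf S^n$ that contains $I$ and is closed under squaring, and that $\mathcal K=\mathbf E\cap\mathbf S^n_+$. Orthants are represented by diagonal matrices, and products by block diagonal matrices. A second order cone, written as $\{(p,u,\tau):p,\tau\ge0,\ \|u\|^2\le p\tau\}$, has the standard Clifford representation

$$
(p,u,\tau)\mapsto\begin{bmatrix}pI&\Gamma(u)\\ \Gamma(u)&\tau I\end{bmatrix},\qquad \Gamma(u)=\sum_j u_j\Gamma_j. \tag{1}
$$

Here the $\Gamma_j$ are anticommuting symmetric orthogonal matrices, so $\Gamma(u)^2=\|u\|^2I$.

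If $X,Y\in\mathbf E$, then $\mathbf E$ contains $XY+YX$, $XYX$, and the spectral projectors of $X$. In particular, $\mathcal K$ is self-dual in $\mathbf E$. A reader interested only in SDP may take $\mathbf E=\mathbf S^n$.

**Faces and residuals.** Fix $\bar X$ and $\bar S$ in the relative interiors of $\mathcal X_\star$ and $\mathcal S_\star$. They have maximal range in these sets. *Strict complementarity* means that $\operatorname{rank}\bar X+\operatorname{rank}\bar S=n$.

Let $\Pi$ be the projector onto $\operatorname{range}\bar X$. The blocks $X_{11},X_{12},X_{21},X_{22}$ of a matrix refer to the splitting $\operatorname{range}\bar X\oplus\ker\bar X$. Define

$$
\begin{aligned}
\mathcal V&=\{X\in\mathbf E:\operatorname{range}X\subset\operatorname{range}\bar X\},\\
\mathcal U&=\{S\in\mathbf E:\operatorname{range}S\subset\operatorname{range}\bar S\},\\
\mathcal W&=\{S\in\mathbf E:\bar XS=0\}.
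\end{aligned}
$$

Then $\mathcal X_\star\subset\mathcal V$ and $\mathcal S_\star\subset\mathcal U\subset\mathcal W$. Under strict complementarity, $\mathcal U=\mathcal W$ and $\mathcal V$ is the complementary space of [DU20]. With $L=\ker\mathcal A$, define the residuals

$$
r_P(X)=\operatorname{dist}(X,\bar X+L),\qquad r_D(S)=\operatorname{dist}(S,C+L^\perp).
$$

An *optimal pair* consists of a primal solution and an optimal slack. The next lemma is proved in Appendix A.

**Lemma 1.**

(a) For small $\Delta$, the perturbed problem is regular. Each of its optimal pairs $(X',S')$ satisfies $X'S'=0$, $\|X'\|+\|S'\|\lesssim1$, and
$$
r_P(X')\lesssim\|\Delta b\|+\|\Delta\mathcal A\|,\qquad r_D(S')\lesssim\|\Delta C\|+\|\Delta\mathcal A\|.
$$

(b) If $X,S\in\mathcal K$ and $XS=0$, then $(X,S)$ is an optimal pair for a perturbation with $\Delta\mathcal A=0$, $\|\Delta b\|\lesssim r_P(X)$, and $\|\Delta C\|=r_D(S)$.

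(c) There is a rational $\alpha\in(0,1]$ with $\omega(\delta)\asymp\delta^\alpha$. Moreover, (SSB) holds if and only if $p'\ge1/\alpha$.

We also use linear regularity ([BBL99]; see [DU20, Lemma 1]). Suppose an affine space meets the interior of a closed convex cone, and their intersection is compact. Then the distance to the intersection is at most a constant times the sum of the distances to the two sets. As in [DU20], we apply this inside a face.

**Lemma 2.** For all $X,S\in\mathcal K$,
$$
\operatorname{dist}(X,\mathcal X_\star)\lesssim r_P(X)+\operatorname{dist}(X,\mathcal V),\qquad
\operatorname{dist}(S,\mathcal S_\star)\lesssim r_D(S)+\operatorname{dist}(S,\mathcal U).
$$

*Proof.* Feasible points in $\mathcal V$ are orthogonal to $\bar S$, so $\mathcal X_\star=(\bar X+L)\cap\mathcal K\cap\mathcal V$. This set is compact, and $\bar X$ is interior to $\mathcal K\cap\mathcal V$ relative to $\mathcal V$. Apply linear regularity in $\mathcal V$ to the point $\Pi X\Pi\in\mathcal K$, which is the projection of $X$ onto $\mathcal V$. The dual statement is symmetric. ∎

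We can now state the two conditions.

**Definition 1 (Flat direction).** A matrix $H\in L\setminus\mathcal V$ is a *flat direction* if $H_{22}\succeq0$ and $HS=0$ for some $S\in\mathcal S_\star$.

**Definition 2 (Dual error exponent).** Let
$$
\mu(\varepsilon)=\max\{\operatorname{dist}(S,\mathcal S_\star):S\in\mathcal K\cap\mathcal W,\ r_D(S)\le\varepsilon\}.
$$
The *dual error exponent* is the rational $\eta\in(0,1]$ for which $\varepsilon+\mu(\varepsilon)\asymp\varepsilon^\eta$. Appendix A shows that it exists.

**Understanding the two conditions.** A flat direction is tangent to the feasible set, leaves the optimal face, and is undetected by some optimal slack. Its absence is a second order condition imposed at every dual solution, including those on the relative boundary of $\mathcal S_\star$. The exponent $\eta$ measures how well the dual equations determine $\mathcal S_\star$ within the face complementary to $\bar X$.

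### 2.2 Establishing the trichotomy

#### 2.2.1 The dual side: a first gap

**Lemma 3.** Either $\eta=1$ or $\eta\le\frac12$. Strict complementarity implies $\eta=1$.

*Proof.* Consider the closed convex cone
$$
T=\{G\in\mathcal W: z^\top Gz\ge0\ \text{ for all } z\in\ker\bar X\cap\ker\bar S\}.
$$
It contains $\mathcal K\cap\mathcal W$ and satisfies $T+\mathcal U=T$.

Suppose first that some $G\in T\cap L^\perp$ lies outside $\mathcal U$. For a large constant $\kappa$, set
$$
S(t)=\bar S+tG+\kappa t^2(I-\Pi).
$$
Taking the Schur complement of the block on $\operatorname{range}\bar S$ shows that $S(t)\in\mathcal K\cap\mathcal W$. We have $r_D(S(t))\lesssim t^2$ and $\operatorname{dist}(S(t),\mathcal U)\gtrsim t$. Hence $\eta\le\frac12$.

Suppose instead that $T\cap L^\perp\subset\mathcal U$. This is automatic when $\mathcal U=\mathcal W$. The closed cone $T\cap\mathcal U^\perp$ then meets the subspace $L^\perp+\mathcal U$ only at $0$. By compactness of the unit sphere,
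$$
\|G\|\lesssim\operatorname{dist}(G,L^\perp+\mathcal U)\qquad(G\in T\cap\mathcal U^\perp).
$$
Given $S\in\mathcal K\cap\mathcal W$, take $G$ to be the component of $S-\bar S$ orthogonal to $\mathcal U$. This gives $\operatorname{dist}(S,\mathcal U)\lesssim r_D(S)$, and Lemma 2 yields $\eta=1$. ∎

#### 2.2.2 The primal side: one error bound for all optimal slacks

The error bound of [DU20] uses a single strictly complementary slack. We need a bound that is uniform over $\mathcal S_\star$.

**Lemma 4.** If a flat direction exists, then $\alpha\le\frac12$. Otherwise,
$$
\operatorname{dist}(X,\mathcal X_\star)\lesssim r_P(X)+\|XS\|\qquad\text{for all }X\in\mathcal K,\ S\in\mathcal S_\star. \tag{2}
$$

*Proof.* Let $H$ be flat, with $HS=0$ and $S\in\mathcal S_\star$. Set
$$
X(t)=\bar X+tH+\kappa t^2\operatorname{diag}(0,H_{21}H_{12}).
$$
The last matrix equals $(I-\Pi)H\Pi H(I-\Pi)$, so it belongs to $\mathbf E$. For large $\kappa$, a Schur complement shows that $X(t)\in\mathcal K$. Since $HS=0$ includes $H_{12}S_{22}=0$, we have $X(t)S=0$. Also $r_P(X(t))\lesssim t^2$ and $\operatorname{dist}(X(t),\mathcal V)\gtrsim t$. Lemma 1(b) gives $\alpha\le\frac12$.

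Now assume there is no flat direction. For $S\in\mathcal S_\star$ and $H\in\mathcal V^\perp$ with $H_{22}\succeq0$, define
$$
\psi(H,S)=\operatorname{dist}(H,L+\mathcal V)+\|HS\|.
$$
Suppose $\psi(H,S)=0$ with $H\ne0$. Then $H+V\in L$ for some $V\in\mathcal V$. Since $VS=0$, the matrix $H+V$ is flat, a contradiction. Compactness and homogeneity therefore give $\|H\|\lesssim\psi(H,S)$, uniformly in $S$.

For $X\in\mathcal K$, take $H=X-\Pi X\Pi$. Then $\|H\|=\operatorname{dist}(X,\mathcal V)$, $HS=XS$, and $\operatorname{dist}(H,L+\mathcal V)\le r_P(X)$. Lemma 2 now gives (2). ∎

#### 2.2.3 Coupling the two sides

For an optimal pair $(X',S')$ of a perturbed problem, abbreviate
$$
r_P=r_P(X'),\quad r_D=r_D(S'),\quad d_P=\operatorname{dist}(X',\mathcal X_\star),\quad d_D=\operatorname{dist}(S',\mathcal S_\star).
$$

**Lemma 5.** Let $\|\Delta\|\le\delta$. For all $X\in\mathcal X_\star$ and $S\in\mathcal S_\star$,
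$$
\langle X',S\rangle+\langle X,S'\rangle=-\langle X'-X,S'-S\rangle\le r_P\|S'-S\|+r_D\|X'-X\|\lesssim\delta. \tag{3}
$$
Furthermore,
$$
d_D\lesssim\big(r_D+\langle\bar X,S'\rangle^{1/2}\big)^\eta\lesssim\delta^{\eta/2}. \tag{4}
$$
If there is no flat direction, then
$$
d_P\lesssim r_P+r_D+(r_P\,d_D)^{1/2}. \tag{5}
$$

*Proof.* The equality in (3) follows from complementarity of both pairs. For the inequality, split each difference along $L\oplus L^\perp$. The $L^\perp$ component of $X'-X$ has norm $r_P$, and the $L$ component of $S'-S$ has norm $r_D$. Note that both terms on the left of (3) are nonnegative.

Next, $\operatorname{tr}S'_{11}\lesssim\langle\bar X,S'\rangle$ and $\|S'_{12}\|^2\le\operatorname{tr}S'_{11}\operatorname{tr}S'_{22}$. So $S'$ lies within $O(\langle\bar X,S'\rangle^{1/2})$ of $\operatorname{diag}(0,S'_{22})\in\mathcal K\cap\mathcal W$. Definition 2 and (3) give (4).

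Finally, let $X\in\mathcal X_\star$ and $S\in\mathcal S_\star$ be nearest to $X'$ and $S'$. Positive semidefinite matrices satisfy
$$
\|X'S\|^2\le\|X'\|_{\rm op}\|S\|_{\rm op}\langle X',S\rangle.
$$
Thus (2) and (3) give $d_P\lesssim r_P+(r_Pd_D+r_Dd_P)^{1/2}$. Solving for $d_P$ proves (5). ∎

Inequality (5) bounds the primal movement in terms of the dual movement. The next lemma goes the other way: a poor dual error bound forces the primal solution to move.

**Lemma 6.** Every regular problem satisfies $\alpha\le1/(2-\eta)$.

*Proof.* We may assume $\eta<1$, so that $\mu(\varepsilon)\asymp\varepsilon^\eta$. Put $\varepsilon=M\delta^{1/(2-\eta)}$, with $M$ to be chosen. Let $S_\varepsilon$ attain $\mu=\mu(\varepsilon)$, let $S$ be its projection onto $\mathcal S_\star$, and set $G=(S_\varepsilon-S)/\mu$. Then $\|G\|=1$, and $\langle G,\tilde S-S\rangle\le0$ for all $\tilde S\in\mathcal S_\star$.

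Replace $b$ by $b-\delta\mathcal AG$, and let $(X',S')$ be an optimal pair. Then $S'-S\in L^\perp$, and $X'-X+\delta G\in L$ for every $X\in\mathcal X_\star$. The equality in (3) becomes
$$
\langle X',S\rangle+\langle\bar X,S'\rangle=\delta\langle G,S'-S\rangle\le\delta\,d_D. \tag{6}
$$
Since $r_D=0$, inequality (4) gives $d_D\lesssim(\delta d_D)^{\eta/2}$. Hence $d_D\le c_0\delta^{\eta/(2-\eta)}$, with $c_0$ independent of $M$. On the other hand, $\mu\gtrsim M^\eta\delta^{\eta/(2-\eta)}$. Fix $M$ so large that $\mu\ge2d_D$.

Let $X\in\mathcal X_\star$ be nearest to $X'$. Write $X'-X=-\delta G+H$, where $H\in L$ and $\|H\|\le d_P+\delta$. Both $S$ and $S_\varepsilon$ are orthogonal to $X$, and the $L$ component of $S_\varepsilon-S$ has norm at most $\varepsilon$. Using (6), we obtain
$$
0\le\langle X',S_\varepsilon\rangle=\langle X',S\rangle+\langle X'-X,S_\varepsilon-S\rangle\le\delta d_D-\delta\mu+\varepsilon(d_P+\delta).
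$$
Therefore
$$
d_P+\delta\ge\frac{\delta\mu}{2\varepsilon}\gtrsim\delta^{1/(2-\eta)}.
$$
The term $\delta$ on the left is negligible because $\eta<1$. ∎

**Theorem 1.** Every regular problem (P) falls into exactly one of three cases.

**(I)** A flat direction exists. Then $\alpha\le\frac12$.

**(II)** There is no flat direction and $\eta\le\frac12$. Then
$$
\frac12<\frac12+\frac\eta4\le\alpha\le\frac1{2-\eta}\le\frac23.
$$

**(III)** There is no flat direction and $\eta=1$. Then $\alpha\ge\frac34$. More precisely, for small $\Delta$, every $X'\in\mathcal X_\star'$ satisfies
$$
\operatorname{dist}(X',\mathcal X_\star)\lesssim\|\Delta\|+\big(\|\Delta b\|+\|\Delta\mathcal A\|\big)^{1/2}\big(\|\Delta C\|+\|\Delta\mathcal A\|\big)^{1/4}. \tag{7}
$$

If $\mathcal X_\star$ is a singleton, then $\alpha=1/(2-\eta)$ in cases (II) and (III).

Under strict complementarity, case (II) does not occur, and $\alpha=\frac12$ in case (I). If in addition the dual solution is unique, then case (III) holds.

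*Proof.* The cases are exhaustive by Lemma 3, and the upper bounds on $\alpha$ are Lemmas 4 and 6. When there is no flat direction, (4) and (5) give $d_P\lesssim\delta^{1/2+\eta/4}$. This proves the lower bounds.

In case (III), apply (3) with $X=\bar X$ and with $S$ nearest to $S'$. We get $\langle\bar X,S'\rangle\lesssim r_Pd_D+r_D$, so (4) yields $d_D\lesssim r_P+r_D^{1/2}$. Substituting into (5) and using Lemma 1(a) proves (7).

Suppose $\mathcal X_\star=\{\bar X\}$ and there is no flat direction. Then (3) and (5) give
$$
\langle\bar X,S'\rangle\lesssim\delta(d_D+d_P)\lesssim\delta(d_D+\delta).
$$
By (4), either $d_D\le\delta$ or $d_D\lesssim(\delta d_D)^{\eta/2}$. In both cases $d_D\lesssim\delta^{\eta/(2-\eta)}$. Now (5) gives $d_P\lesssim\delta^{1/(2-\eta)}$, which matches Lemma 6.

Under strict complementarity, $\eta=1$ and $\bar S_{22}\succ0$. By (3), $\operatorname{dist}(X',\mathcal V)\lesssim\|X'\bar S\|\lesssim\delta^{1/2}$. Lemma 2 then recovers the bound $\alpha\ge\frac12$ of [DU20]. Finally, $H\bar S=0$ forces $H\in\mathcal V$, so there is no flat direction when $\mathcal S_\star=\{\bar S\}$. ∎

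**Remark 1 (Testing with the right hand side).** The perturbations built in Lemmas 4 and 6 change only $b$. Together with (7), this shows that $\alpha\ge\frac34$ if and only if perturbations of $b$ alone move the solutions by $O(\|\Delta b\|)$.

## 3 Application: the exponents of SDP

For $\mathcal K=\mathbf S^n_+$, Theorem 1 accounts for every restriction on $\alpha$.

**Theorem 2.** For each class of regular SDPs in Table 1, the set of sensitivity exponents, taken over all dimensions, consists exactly of the rational numbers in the listed set.

| Class of SDPs | Exponents |
|---|---|
| No further assumption | $(0,\frac23]\cup[\frac34,1]$ |
| Unique primal solution | $(0,\frac23]\cup\{1\}$ |
| Strict complementarity | $\{\frac12\}\cup[\frac34,1]$ |
| Strict complementarity, unique dual solution | $[\frac34,1]$ |
| Strict complementarity, unique primal solution | $\{\frac12,1\}$ |

*Table 1: Attainable sensitivity exponents.*

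*Proof.* Theorem 1 excludes all other values. The problem $\min\{x:x=1,\ x\ge0\}$ has $\alpha=1$ and belongs to every class. Example 1 attains $\frac12$ with strict complementarity and a unique primal solution. Section 3.1 attains every rational in $[\frac34,1]$ with strict complementarity and a unique dual solution. Sections 3.2 and 3.3 attain every rational in $(0,\frac23]$ with a unique primal solution. ∎

All the examples below are regular once their constraints are written as independent equations. Each has a positive definite feasible point and a nonempty compact solution set. The latter implies the dual Slater condition: otherwise, separation would give a nonzero $H\in\mathcal K\cap L$ with $\langle C,H\rangle\le0$.

**Example 1.** Minimize $x_{33}$ over $X\in\mathbf S^3_+$ subject to $x_{11}=1$ and $x_{22}=x_{33}$. The unique solution is $e_1e_1^\top$. The optimal slacks are $\operatorname{diag}(0,y,1-y)$ for $0\le y\le1$, so strict complementarity holds. The matrix $e_1e_2^\top+e_2e_1^\top$ is flat for the slack with $y=0$. Hence $\alpha=\frac12$. The same argument applies over $\mathbf S^2_+\times\mathbf R_+$, where the problem is an SOCP.

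The remaining constructions use a standard way of modeling geometric means by $2\times2$ blocks (compare [BN01]). For $m\ge2$ and $z=(z_0,\dots,z_m)$, let $D(z)$ be block diagonal, with the scalar blocks $z_0,\dots,z_m$ and the blocks
$$
\begin{bmatrix}z_{j-1}&z_j\\ z_j&z_{j+1}\end{bmatrix},\qquad 1\le j\le m-1.
$$
Then
$$
D(z)\succeq0\quad\Longrightarrow\quad0\le z_j\le z_0^{1-j/m}z_m^{j/m}. \tag{8}
$$
For positive $z$, this is convexity of $j\mapsto\log z_j$. The general case follows by adding a small constant to every $z_j$ and passing to the limit. Positive geometric sequences satisfy $D(z)\succeq0$, and the sequence $z_j^\circ=1/(j+1)$ satisfies $D(z^\circ)\succ0$.

### 3.1 Exponents in $[\frac34,1]$

**Lemma 7.** Let $\mathcal M\subset\mathbf S^r$ be an affine space such that $\Omega=\mathcal M\cap\mathbf S^r_+$ is compact and contains a positive definite matrix. Let $\theta\in[\frac12,1]$, and suppose that:

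- $\|Pe_1\|\lesssim p_{11}^\theta$ for all $P=(p_{ij})\in\Omega$;
- for each small $t>0$, some $P\in\Omega$ has $p_{11}=t$ and $\|Pe_1\|\gtrsim t^\theta$.

Then the SDP
$$
\text{minimize }\ \tau\quad\text{subject to }\ \begin{bmatrix}P&u\\u^\top&\tau\end{bmatrix}\succeq0,\quad P\in\mathcal M,\quad u_1=0
$$
is strictly complementary, has a unique dual solution, and has $\alpha=(1+\theta)/2$.

*Proof.* **Identify the solution sets.** We have $\mathcal X_\star=\{\operatorname{diag}(P,0):P\in\Omega\}$ and $C=\operatorname{diag}(0,1)$. The space $C+L^\perp$ consists of the matrices
$$
\begin{bmatrix}Z&we_1\\we_1^\top&1\end{bmatrix}
$$
with $w\in\mathbf R$ and $Z$ orthogonal to $\mathcal M-\mathcal M$. Since $\operatorname{rank}\bar X=r$, we get $\mathcal S_\star=\{C\}$ and strict complementarity. So case (III) holds.

**Bound the movement from above.** Let $(X',S')$ be an optimal pair with $\|\Delta\|\le\delta$. Write $P',u',\tau'$ for the blocks of $X'$, and $(v',q')$ for the last column of $S'$. By Lemma 1(a), (3), (4), and Theorem 1, there are $P\in\Omega$ and $|w|\lesssim\delta^{1/2}$ such that
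$$
P'=P+O(\delta^{3/4}),\quad v'=we_1+O(\delta),\quad q'=1+O(\delta),\quad |u_1'|+\tau'\lesssim\delta.
$$
Complementarity gives $P'v'+q'u'=0$, and hence $u'=-wPe_1+O(\delta)$. The first coordinate of this equation shows that $|w|p_{11}\lesssim\delta$. Therefore
$$
\|u'\|\lesssim\delta+|w|^{1-\theta}\big(|w|p_{11}\big)^\theta\lesssim\delta^{(1+\theta)/2}.
$$
Lemma 2 gives $\alpha\ge(1+\theta)/2$.

**Attain the bound.** Take $P\in\Omega$ with $p_{11}=t$ and $\|Pe_1\|\gtrsim t^\theta$. Set
$$
B=\begin{bmatrix}I&-te_1\end{bmatrix},\qquad s=\begin{bmatrix}te_1\\1\end{bmatrix},\qquad X=B^\top PB,\qquad S=ss^\top.
$$
Since $Bs=0$, we have $XS=0$. The off-diagonal block of $X$ is $u=-tPe_1$, so $u_1=-t^2$. Thus $r_P(X)+r_D(S)\lesssim t^2$, while $\operatorname{dist}(X,\mathcal X_\star)\ge\|u\|\gtrsim t^{1+\theta}$. Lemma 1(b) gives $\alpha\le(1+\theta)/2$. ∎

Given a rational $\theta=k/m\in[\frac12,1]$ with $m\ge2$, let $\mathcal M$ consist of the matrices
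$$
P(z)=\operatorname{diag}\left(\begin{bmatrix}z_m&z_k\\z_k&1\end{bmatrix},\ D(z),\ 1-z_m\right),\qquad z_0=1.
$$
We have $P(z^\circ)\succ0$, because $(k+1)^2>m+1$. By (8), the set $\Omega$ is compact, and $\|Pe_1\|\le z_m+z_k\le2z_m^\theta$ on it. The sequence $z_j=t^{j/m}$ gives a point of $\Omega$, because $t^{2\theta}\le t$. At this point $p_{11}=t$ and $\|Pe_1\|\ge t^\theta$. Lemma 7 therefore yields every rational exponent in $[\frac34,1]$.

**Example 2.** Minimize $x_{33}$ over $X\in\mathbf S^3_+$ subject to $x_{11}+x_{22}=1$ and $x_{13}=0$. Here $\|Pe_1\|^2\le p_{11}$ on $\Omega$, with equality when $P$ has rank one. So $\alpha=\frac34$. By (7), perturbing $b$ alone or $C$ alone moves the solutions by $O(\delta)$. Perturbing both can move them by order $\delta^{3/4}$.

### 3.2 Exponents in $(0,\frac12]$

**Lemma 8.** For every rational $\lambda\in(0,\frac12]$, there is an affine space $\mathcal M\subset\mathbf S^N$ that meets $\mathbf S^N_+$ in a single point $\bar Q$ and satisfies
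$$
\max\{\|Q-\bar Q\|:Q\succeq0,\ \operatorname{dist}(Q,\mathcal M)\le\varepsilon\}\asymp\varepsilon^\lambda.
$$

*Proof.* Write $\lambda=k/(m+k)$ with $1\le k\le m$ and $m\ge2$. Define
$$
Q(z)=\operatorname{diag}\left(D(z),\begin{bmatrix}1&z_0\\z_0&z_k\end{bmatrix}\right),\qquad\mathcal M=\{Q(z):z_m=0\},\qquad\bar Q=Q(0).
$$
The point $\hat z=z^\circ/(k+2)$ satisfies $Q(\hat z)\succ0$. Put $\kappa=1/\lambda_{\min}(Q(\hat z))$.

Suppose $Q\succeq0$ lies within $\varepsilon$ of $Q(z)\in\mathcal M$. Then $\tilde z=(1-\kappa\varepsilon)z+\kappa\varepsilon\hat z$ satisfies $Q(\tilde z)\succeq0$ and $\tilde z_m\lesssim\varepsilon$. By (8),
$$
\tilde z_0^2\le\tilde z_k\le\tilde z_0^{1-k/m}\tilde z_m^{k/m},
$$
so $\tilde z_0\le\tilde z_m^\lambda$. Applying (8) again gives $\|\tilde z\|\lesssim\varepsilon^\lambda$, and hence $\|Q-\bar Q\|\lesssim\varepsilon^\lambda$. The same argument with $\varepsilon=0$ shows that the intersection is $\{\bar Q\}$.

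Conversely, $z_j=t^{1+j/k}$ gives $Q(z)\succeq0$, $\operatorname{dist}(Q(z),\mathcal M)\lesssim t^{1/\lambda}$, and $\|Q(z)-\bar Q\|\ge t$. ∎

With this $\mathcal M$, consider the SDP
$$
\text{minimize }\ \tau\quad\text{subject to }\ X=\operatorname{diag}(Q,\tau)\succeq0,\quad Q-\tau I\in\mathcal M,
$$
where the zero blocks are imposed as linear constraints. The point $\operatorname{diag}(\bar Q+I,1)$ is strictly feasible. The unique solution is $\operatorname{diag}(\bar Q,0)$, and $C=\operatorname{diag}(0,1)$ is an optimal slack.

By (3), a perturbed solution has $\tau'\lesssim\delta$. Its off-diagonal block and $\operatorname{dist}(Q',\mathcal M)$ are then $O(\delta)$ by Lemma 1(a). Lemma 8 gives $\alpha\ge\lambda$.

Conversely, for any $Q\succeq0$, Lemma 1(b) applies to the pair $(\operatorname{diag}(Q,0),C)$ with $\|\Delta\|\lesssim\operatorname{dist}(Q,\mathcal M)$. Lemma 8 then gives $\alpha\le\lambda$. Hence $\alpha=\lambda$.

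### 3.3 Exponents in $(\frac12,\frac23]$

We now place the same affine space $\mathcal M$ in the dual problem. Let $\mathcal B:\mathbf S^N\to\mathbf R^d$ be a surjective linear map with kernel $\mathcal M-\bar Q$. This kernel contains no nonzero positive semidefinite matrix, so $\mathcal B^*x^\circ\succ0$ for some $x^\circ$. With $C=\operatorname{diag}(0,I_d,\bar Q)$, consider
$$
\text{minimize }\ \langle C,X\rangle\quad\text{subject to }\ X=\begin{bmatrix}1&x^\top&0\\x&Y&W\\0&W^\top&\mathcal B^*x\end{bmatrix}\succeq0,
$$
where $x,Y,W$ are free. The choice $x=x^\circ$, $Y=xx^\top+I$, $W=0$ is strictly feasible. The objective is nonnegative, and it vanishes only if $Y=0$. So the unique solution is $\bar X=e_1e_1^\top$.

**Compute $\eta$.** A matrix $S\in\mathcal W$ has zero first row and column. Call its remaining diagonal blocks $S_Y$ and $Q$, and its off-diagonal block $S_W$. For $H\in L$ with parameters $(x,Y,W)$,
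$$
\langle S-C,H\rangle=\langle S_Y-I,Y\rangle+2\langle S_W,W\rangle+\langle\mathcal B(Q-\bar Q),x\rangle.
$$
Thus
$$
r_D(S)\asymp\|S_Y-I\|+\|S_W\|+\operatorname{dist}(Q,\mathcal M).
$$
Lemma 8 shows that $\mathcal S_\star=\{C\}$ and $\eta=\lambda$.

**Exclude flat directions.** Suppose $H\in L$ and $HC=0$. The middle block column of this equation gives $x=0$, $Y=0$, and $W=0$. Hence $H=0$.

Theorem 1 now gives $\alpha=1/(2-\lambda)$. As $\lambda$ ranges over the rationals in $(0,\frac12]$, this covers every rational in $(\frac12,\frac23]$.

## 4 Application: strictly complementary SOCP

Example 2 has no counterpart over second order cones.

**Theorem 3.** Let $\mathcal K$ be a product of orthants and second order cones, and let (P) be regular and strictly complementary. Then $\alpha=\frac12$ if a flat direction exists, and $\alpha=1$ otherwise. In particular, $\alpha=1$ whenever the dual solution is unique.

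*Proof.* By Theorem 1, it suffices to show that $\alpha=1$ in case (III). Let $(X',S')$ be an optimal pair with $\|\Delta\|\le\delta$.

**Identify the off-diagonal blocks.** Call a factor of $\mathcal K$ *mixed* if both $\bar X$ and $\bar S$ are nonzero on it. On every other factor, $\bar X$ is zero or positive definite. After rotating each mixed factor, we may choose the coordinates in (1) so that $\bar X=(\bar p,0,0)$ and $\bar S=(0,0,\bar q)$ there. The block $X_{12}$ of any $X\in\mathbf E$ is then determined by the vector $u(X)$ that collects the middle coordinates of the mixed factors.

Define the subspaces
$$
U_P=\{u(H):H\in L,\ H_{22}=0\},\qquad U_D=\{u(G):G\in L^\perp,\ G_{11}=0\}.
$$
Since $\langle H,G\rangle=0$, there are fixed weights $\nu_j>0$ such that
$$
\sum_j\nu_j\hat u_j\hat v_j=0\qquad\text{for all }\hat u\in U_P,\ \hat v\in U_D. \tag{9}
$$

Put $u=u(X')$ and $v=u(S')$. By (3) and strict complementarity, $\|X'_{22}\|+\|S'_{11}\|\lesssim\delta$. So $X'-\bar X$ and $S'-\bar S$ satisfy the linear equations defining $U_P$ and $U_D$ up to $O(\delta)$. It follows that
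$$
\operatorname{dist}(u,U_P)+\operatorname{dist}(v,U_D)\lesssim\delta.
$$

**Bound $\|X'_{12}S'_{22}\|$.** Fix a coordinate $j$. In the factor containing it, let $p\ge0$ be the first coordinate of $X'$ and $q\ge0$ the last coordinate of $S'$. The equation $X'S'=0$ gives $pv_j+qu_j=0$. If $q=0$, then $v_j=0$ because $S'\in\mathcal K$. In all cases, therefore, $u_jv_j\le0$. Choose signs $\sigma_j\in\{\pm1\}$ with $\sigma_ju_j\ge0\ge\sigma_jv_j$.

Hoffman's lemma [Hof52] bounds the distance to a nonempty polyhedron by a constant times the violation of its constraints. There are finitely many sign patterns, so we obtain $\hat u\in U_P$ and $\hat v\in U_D$ with
$$
\sigma_j\hat u_j\ge0\ge\sigma_j\hat v_j\ \text{ for all }j,\qquad\|u-\hat u\|+\|v-\hat v\|\lesssim\delta.
$$
Every term of (9) is nonpositive, so every term vanishes. Hence, for each $j$, either $|u_j|\lesssim\delta$ or $|v_j|\lesssim\delta$. In both cases $q|u_j|=p|v_j|\lesssim\delta$. This proves $\|X'_{12}S'_{22}\|\lesssim\delta$.

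**Conclude.** Let $S\in\mathcal S_\star$ be nearest to $S'$. We have $\|X'_{12}\|\le d_P\lesssim\delta^{3/4}$ and $d_D\lesssim\delta^{1/2}$. Therefore
$$
\|X'S\|\lesssim\|X'_{12}S'_{22}\|+\|X'_{12}\|\,d_D+\|X'_{22}\|\lesssim\delta.
$$
Inequality (2) gives $d_P\lesssim\delta$. ∎

Both values occur, by Example 1 and the one-variable problem in the proof of Theorem 2.

## 5 Discussion

Earlier results give bounds on the exponent, conditions for Lipschitz behavior, and individual non-Lipschitz examples. To our knowledge, the gaps and the exact sets in Theorems 2 and 3 are new.

**Sensitivity of solution.** The closest work is [DU20], which supplies (SSB), the bound $\alpha\ge\frac12$, and the use of linear regularity within a face. Nayakkankuppam and Overton [NO99] obtain Lipschitz behavior under strict complementarity and nondegeneracy. Ding, Sun, and Zhang [DSZ17] characterize robust isolated calmness of the KKT map, a property that requires both solutions to be isolated.

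Mordukhovich and Sarabi [MS19] and Zheng and Ding [ZD26] allow multiple multipliers at an isolated primal solution. The Lipschitz conclusion of Theorem 1 for a unique primal solution is of this type, and we do not claim it as new. For multiple primal solutions, Bonnans and Shapiro [BS98] study stability under nondegeneracy, which we do not assume.

Bonnans and Shapiro also give a convex quadratic SDP whose solution moves at order $\delta^{2/3}$ ([BS00, Example 4.54]; see [DSZ17, Example 1]). Section 3.3 extends its mechanism, which pairs a strongly convex objective with a degenerate multiplier set. Theorem 2 shows that, for linear SDPs with a unique solution, $\frac23$ is the largest exponent below $1$.

**Error bound.** Sturm [Stu00] bounds the error exponent of a semidefinite system in terms of its singularity degree, and his examples use chains of inequalities like those in Lemma 8. Extensions and recent developments include [Lou21, NLL26, Pat26]. These results concern arbitrary approximate solutions. Our gain over the square root comes from the exact complementarity of a perturbed optimal pair, through the classical monotonicity identity in (3).

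Two other arguments have precedents. The matrix $G$ in the first half of Lemma 3 is tangent to the cone without being a feasible direction, which is the kind of certificate Pataki [Pat17] uses for badly behaved semidefinite systems. The sign argument in Theorem 3 is related to the boundedness of diagonally scaled projections [Ste89].

**Other cones.** The gap does not follow from convexity and semialgebraicity alone. For $\rho\ge2$, maximize $x_1$ over the cone $\{\|(x_1,x_2)\|_\rho\le x_3\}$ subject to $x_3=1$. Up to a factor $1+O(\delta)$, a perturbed solution maximizes a linear function with gradient $(1,0)+O(\delta)$ over the unit $\ell_\rho$ ball. Equality in Hölder's inequality gives $\alpha=1/(\rho-1)$. The choice $\rho=\frac{17}7$ yields $\alpha=0.7$, a value that no regular SDP has.

**Open questions.** Theorem 1 applies to SOCPs without strict complementarity, but we have not determined which values in $[\frac34,1)$ they attain. It would also be useful to know the smallest matrix size that realizes a given exponent.

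## Appendix A. Proofs for Section 2.1

**Proof of Lemma 1(a).** Let $X_0$ and $y_0$ be Slater points, and denote the perturbed data by $(\mathcal A',b',C')$. For small $\Delta$, the map $\mathcal A'$ is surjective and its pseudoinverse is uniformly bounded. The matrices
$$
X_0'=X_0+(\mathcal A')^\dagger(b'-\mathcal A'X_0),\qquad S_0'=C'-(\mathcal A')^*y_0
$$
are feasible for the perturbed primal and dual. They are bounded and uniformly positive definite. By conic duality, optimal pairs exist and satisfy $X'S'=0$.

Since $X'-X_0'$ is orthogonal to $S'-S_0'$,
$$
\langle X',S_0'\rangle+\langle X_0',S'\rangle=\langle X_0',S_0'\rangle.
$$
This bounds $X'$ and $S'$, and therefore also the multiplier $y'$. The residual estimates follow from
$$
\mathcal AX'-b=\Delta b-\Delta\mathcal A\,X',\qquad S'-(C-\mathcal A^*y')=\Delta C-(\Delta\mathcal A)^*y'.\qquad∎
$$

**Proof of Lemma 1(b).** Take $b'=\mathcal AX$, and let $\Delta C$ be the projection of $S-C$ onto $L$. Then $X$ and $S$ are feasible and complementary for the new data. ∎

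**Proof of Lemma 1(c).** We use the following growth property [DM96]: a semialgebraic function that is positive on an interval $(0,\delta_0)$ equals $c\delta^a(1+o(1))$ as $\delta\downarrow0$, for some $c>0$ and $a\in\mathbb Q$.

The function $\omega$ is semialgebraic by the Tarski–Seidenberg theorem. It tends to zero, because by (a) the perturbed optimal pairs are bounded and their limit points are feasible and complementary. Perturbing $b$ alone shows that $\omega(\delta)\gtrsim\delta$. Thus $\omega(\delta)\asymp\delta^\alpha$ with $\alpha\in\mathbb Q\cap(0,1]$.

It remains to compare $\omega$ with the distance in (SSB). Suppose $\|\Delta\|\le\delta$ and $X'\in\mathcal X_\star'$ is at distance $d>0$ from $\mathcal X_\star$. Let $X$ be its projection onto $\mathcal X_\star$, and put $G=(X'-X)/d$. Replace $C'$ by $C'-\delta G$.

The feasible set is unchanged, and $X'$ minimizes $\langle C',\cdot\rangle$ on it. So every solution $Y$ of the new problem satisfies $\langle G,Y\rangle\ge\langle G,X'\rangle$. Since $X$ maximizes $\langle G,\cdot\rangle$ over $\mathcal X_\star$, every such $Y$ is at distance at least $d$ from $\mathcal X_\star$. The total perturbation has size at most $2\delta$. Consequently,
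$$
\omega(\delta/2)\le\sup_{\|\Delta\|\le\delta}\mathbf{dist}(\mathcal X_\star,\mathcal X_\star')\le\omega(\delta),
$$
which proves the claim about (SSB). ∎

**Existence of $\eta$.** For $S\in\mathcal K\cap\mathcal W$, the inclusion $X_0-\bar X\in L$ gives
$$
\langle X_0,S\rangle=\langle X_0-\bar X,S\rangle\le\langle X_0-\bar X,C\rangle+\|X_0-\bar X\|\,r_D(S).
$$
Since $X_0\succ0$, the sets in Definition 2 are compact. They decrease to $\mathcal S_\star$ as $\varepsilon\downarrow0$, so $\mu(\varepsilon)\to0$. The growth property, applied to the semialgebraic function $\varepsilon+\mu(\varepsilon)$, gives $\eta\in\mathbb Q\cap(0,1]$. ∎
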